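# A Phase Transition for Segmenting High-Dimensional Vector Time Series by Eigenanalysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis for time series looks for a linear transformation that splits a $p$-variate series into mutually uncorrelated subseries. We find the exact point at which eigenanalysis begins to reveal such a segmentation when the length $n$ is proportional to $p$, in a model with no sparsity and no eigenvalue gap. The series is Gaussian and the transformation is orthogonal. The spectral density is constant on each of finitely many known bands, each containing more Fourier frequencies than $p$. Its levels are independent rotation-invariant random matrices, with known limiting eigenvalue distributions shared by all subseries.

An explicit index $\rho$ governs the problem. If $\rho>1$, a new eigenanalysis estimates the number of subseries consistently and recovers the span of their projections with an explicit positive limiting correlation. The subseries may have any dimensions much larger than $\log p$. If $\rho<1$, no isolated eigenvalue of any fixed operator built from the band estimates has informative eigenvectors. For levels of inverse Wishart type, $\rho$ has an elementary form. In that case, for two equal subseries and in the limit of weak dependence, no estimator of any kind succeeds when $\rho<1$.

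## 1. Introduction

A vector time series is much easier to model if a linear transformation splits it into subseries that are uncorrelated at all lags. Chang, Guo and Yao (2018) estimated such a transformation from the eigenvectors of a quadratic function of the autocovariance matrices, a method they called TS-PCA. Their theory requires the eigenvalues belonging to different subseries to be separated. It also requires sparsity once $p$ is no longer $o(n^{1/2})$. This leaves a basic question open. How long must a series be before its segmentation can be seen, if neither sparsity nor an eigenvalue gap is available?

Related work falls into two groups. The first is statistical. Han et al. (2024) extended TS-PCA to matrix time series. Lahat, Cardoso and Messer (2012) analysed multidimensional components with piecewise constant covariances in fixed dimension. Bi et al. (2026) found orders of sample size for separating scalar sources that have different variance profiles. The second group is algebraic. Maehara and Murota (2011) and Cai and Li (2021) recover a joint block structure from approximate solutions of commutation-type equations, with guarantees for small perturbations. None of these results locates a threshold when the estimation error is as large as the signal.

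We answer the question for eigenanalysis in a Gaussian model with orthogonal mixing, a random piecewise constant spectral density, and $p/n\to c>0$. All subseries have the same limiting spectra, so no eigenvalue gap distinguishes them. Each frequency band $b$ is assigned a number $h_b$, and the transition occurs where
$$\rho=\sum_b\frac{h_b}{1+h_b}$$
crosses one. Above that point the proposed method finds the number of subseries and partially recovers them. Below it, a whole class of eigenanalyses fails. The prior on the spectral levels may have an essentially arbitrary Lipschitz quantile transform, and the dependence need not be weak. Optimality among *all* estimators is proved only in a special limit, described in Theorem 4.

Several ideas come from elsewhere. The threshold is an analogue of the Kesten–Stigum bound for community detection (Decelle et al., 2011; Mossel, Neeman and Sly, 2015). Our operator is modelled on the Bethe Hessian of a graph (Saade, Krzakala and Zdeborová, 2014; Dong and McKenzie, 2026), although the unknown here is a family of subspaces with order $p^2$ parameters. Its weights are the eigenvector overlaps of Ledoit and Péché (2011) and Bun, Bouchaud and Potters (2018). Norm bounds through creation operators on polynomials of low degree were developed by Bandeira et al. (2026). We apply that device to left and right multiplication simultaneously, and the segmentation then appears in a commutator. The comparison with a Vandermonde determinant in Theorem 4 is the mechanism of the Hagedorn transition (Sundborg, 2000; Aharony et al., 2004).

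Section 2 describes the model and the method, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix. The space of $p\times p$ matrices has the inner product $\langle X,X'\rangle=\operatorname{tr}(X^TX')$, and an *operator* is a linear map on this space. For symmetric $S$, write $S^L:X\mapsto SX$ and $S^R:X\mapsto XS$. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. A $d\times d$ GOE matrix is symmetric, with independent entries that are $N(0,1/d)$ above the diagonal and $N(0,2/d)$ on it.

## 2. Methodology

### 2.1. Setting

We observe $y_t=Ax_t$ for $t=1,\dots,n$, where $A$ is an unknown orthogonal matrix. The latent series $x_t$ consists of $q\ge1$ subseries of dimensions $p_1,\dots,p_q$, all unknown. Write $A=(A_1,\dots,A_q)$ and $P_j=A_jA_j^T$. Knowing the segmentation is equivalent to knowing the $(q-1)$-dimensional space
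$$\mathcal J=\Big\{\sum_j a_jP_j:\ \sum_j a_jp_j=0\Big\}.$$
Let $\Pi_1$ and $\Pi_0$ be the orthogonal projections onto $\mathcal J$ and onto the multiples of $I_p$.

Divide $[0,\pi]$ into fixed intervals $B_1,\dots,B_m$ of lengths $\pi w_1,\dots,\pi w_m$.

**Condition 1.** Given $F_1,\dots,F_m$, the process $x_t$ is centred, stationary and Gaussian, with
$$\operatorname{Cov}(x_{t+k},x_t)=\sum_{b=1}^m F_b\,\frac1\pi\int_{B_b}\cos(k\omega)\,d\omega .$$
Here $F_b=\phi_b(G_b)$. The $G_b$ are independent block-diagonal matrices with independent GOE blocks of sizes $p_1,\dots,p_q$. Each $\phi_b$ is a fixed bounded Lipschitz function that is bounded below by a positive constant and is not constant on $[-2,2]$.

**Condition 2.** As $n\to\infty$, $p/n\to c$ with $c_b=c/w_b\in(0,1)$ for every $b$. The blocks may vary with $n$, subject to $\min_jp_j/\log p\to\infty$.

Thus the spectral density is proportional to $F_b$ on the $b$th band. Every block of $F_b$ has the same limiting eigenvalue distribution $H_b$, the image of the semicircle law under $\phi_b$. We treat the bands and the $H_b$ as known.

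### 2.2. The index and the method

For $\operatorname{Im}z>0$, let $v_b(z)$ be the solution in the upper half-plane of
$$z=-\frac1v+c_b\int\frac{u}{1+uv}\,H_b(du).\tag{2.1}$$
Define $\nu_b$ by $v_b(z)=-(1-c_b)/z+c_b\int(s-z)^{-1}\nu_b(ds)$. This is the limiting eigenvalue distribution of a sample covariance matrix with population spectrum $H_b$ and dimension ratio $c_b$. The function $v_b$ extends continuously to $(0,\infty)$, and $\nu_b$ has density $\operatorname{Im}v_b/(\pi c_b)$ (Silverstein and Choi, 1995). Put
$$k_b(s,u)=\frac{c_bu}{s\,|1+uv_b(s)|^2},\qquad K_b(s,s')=\int k_b(s,u)k_b(s',u)\,H_b(du).$$

**Proposition 1.** *Under Conditions 1 and 2, $K_b$ is continuous and positive on $(0,\infty)^2$. It satisfies $\int K_b(s,s')\nu_b(ds)=1$ for all $s'\in\operatorname{supp}\nu_b$, and it is not constant on $(\operatorname{supp}\nu_b)^2$.*

Hence $\mu_b=K_b\cdot(\nu_b\otimes\nu_b)$ is a probability measure with both marginals equal to $\nu_b$. Define
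$$h_b=\iint(K_b-1)^2\,d\nu_b\,d\nu_b,\qquad \rho=\sum_{b=1}^m\frac{h_b}{1+h_b}.\tag{2.2}$$
When $\rho>1$, there is a unique $\beta\in(0,1)$ with
$$\sum_{b=1}^m\frac{\beta h_b}{1+\beta h_b}=1.\tag{2.3}$$
Write $K_b^\beta=1+\beta(K_b-1)$. The method has three steps.

**Step 1.** Let $T_b$ be the $n\times n$ matrix with entries $\pi^{-1}\int_{B_b}\cos\{(t-t')\omega\}\,d\omega$. Let $U_b$ contain its $n_b=\lfloor nw_b-\sqrt n\rfloor$ leading eigenvectors. With $Y=(y_1,\dots,y_n)$, form the multitaper estimate (Thomson, 1982)
$$S_b=n_b^{-1}YU_bU_b^TY^T .$$

**Step 2.** Form the self-adjoint operator
$$\widehat{\mathcal H}=\sum_{b=1}^m\big\{K_b^\beta(S_b^L,S_b^R)\big\}^{-1}-(m-1)+m\Pi_0 .\tag{2.4}$$
The $b$th summand writes a matrix in the eigenbasis of $S_b$ and divides its $(i,j)$ entry by $K_b^\beta(s_i,s_j)$, where the $s_i$ are the eigenvalues of $S_b$. Applying $\widehat{\mathcal H}$ therefore costs $O(mp^3)$ operations.

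**Step 3.** For a small threshold $\kappa>0$, let $\widehat{\mathcal J}$ be the span of the eigenvectors of $\widehat{\mathcal H}$ with eigenvalues below $\kappa$. Set $\widehat q=1+\dim\widehat{\mathcal J}$.

The idea is that, in the eigenbasis of $S_b$, an element of $\mathcal J$ has squared entries whose local averages are proportional to $K_b$. Each summand in (2.4) penalises entries in places where the segmentation is unlikely to put them.

## 3. Theoretical properties

Probabilities refer to the joint law of the $G_b$ and the data. Theorems 1 and 2 hold for any sequence of orthogonal matrices $A$.

### 3.1. Above the threshold

Let $\gamma_b$ be the variance of $K_b$ under $\mu_b$. For $\rho>1$, define $\eta\in(0,1]$ by
$$\frac1\eta=1+\Big(1-\sum_b\frac{\beta^2h_b}{1+\beta^2h_b}\Big)^{-1}\sum_b\frac{\beta^2\gamma_b}{(1+\beta h_b)^2(1+\beta^2h_b)} .\tag{3.1}$$
The first bracket is positive by (2.3).

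**Theorem 1.** *Let Conditions 1 and 2 hold with $\rho>1$. There is $\kappa_0>0$, depending only on the $\phi_b$ and $c_b$, such that the following hold for each fixed $\kappa\in(0,\kappa_0)$.*

*(i) $P(\widehat q=q)\to1$, and the eigenvalues of $\widehat{\mathcal H}$ below $\kappa$ tend to zero uniformly in probability.*

*(ii) The squared cosines of all principal angles between $\widehat{\mathcal J}$ and $\mathcal J$ tend to $\eta$ uniformly in probability.*

**Remark 1.** (i) The case $q=1$ is included. Within the model, $\widehat q>1$ is therefore a consistent test for the existence of a segmentation. The number $q$ may also grow almost as fast as $p/\log p$.

(ii) The theorem is unchanged if $K_b$ and $\beta$ are replaced by estimates that are consistent, uniformly on compact sets in the case of $K_b$. Such a replacement changes $\widehat{\mathcal H}$ by $o_p(1)$ in norm.

(iii) The estimate can be rounded to an actual split. Take two equal blocks and $J=P_1-P_2$. Let $\widehat X$ span $\widehat{\mathcal J}$, with $\|\widehat X\|_F^2=p$. It is symmetric with probability tending to one, because $\widehat{\mathcal H}$ commutes with transposition and antisymmetric matrices are orthogonal to $J$. Set $\widehat J=\operatorname{sign}(\widehat X-u)$, with $u$ uniform on $[-R,R]$ and $R=1/(2\sqrt\eta)$. Since $|x-R\,E_u\operatorname{sign}(x-u)|\le x^2/(4R)$, we get $|E_u\operatorname{tr}(J\widehat J)|/p\ge\eta-o_p(1)$.

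### 3.2. Below the threshold

Call an operator *admissible* if it is given by a fixed expression, not depending on $n$, in the $S_b^L$, the $S_b^R$ and $\Pi_0$. The expression may use real linear combinations, products, and continuous real functions of a self-adjoint operator or of a pair $(S_b^L,S_b^R)$. Examples are (2.4), the commutator operator $\sum_b(S_b^L-S_b^R)^2$, and any polynomial in the band estimates acting from both sides.

**Theorem 2.** *Let Conditions 1 and 2 hold with $\rho<1$, and let $\widehat T$ be self-adjoint and admissible. Let $I\subset I'$ be fixed intervals, with $I$ compact and $I'$ open. If $\widehat E$ is the spectral projection of $\widehat T$ for $I$, and $d$ is the number of eigenvalues in $I'$, then*
$$\|\widehat E\,\Pi_1\|^2\le\Big\{\frac{d}{(1-\rho)p^2}\Big\}^{1/2}+o_p(1).$$

In particular, the eigenvectors of any isolated group of $o(p^2)$ eigenvalues are asymptotically orthogonal to $\mathcal J$. So $\rho=1$ is the exact threshold for this class of methods, whatever the number and sizes of the blocks.

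### 3.3. Levels of inverse Wishart type

Say that band $b$ is of *inverse Wishart type* if $H_b$ has density
$$\frac{\{4\sigma_b^2u-(u-1)^2\}_+^{1/2}}{2\pi\sigma_b^2u^2}$$
and $\phi_b$ is nondecreasing and constant on each side of $[-2,2]$. This $H_b$ has mean one and variance $\sigma_b^2$. It is the limiting spectrum of the conjugate prior for a covariance matrix. Its square-root edges make $\phi_b$ Lipschitz.

**Theorem 3.** *Under Conditions 1 and 2, if every band is of inverse Wishart type, then*
$$\rho=\sum_{b=1}^m\Big(\frac{\sigma_b^2}{\sigma_b^2+c_b}\Big)^2 .$$

**Example 1.** Take $m\ge2$ equal bands with a common $\sigma^2<(\sqrt m-1)^{-1}$. The transition occurs at $n/p=m/\{(\sqrt m-1)\sigma^2\}$. For four bands and $\sigma^2=1/4$, this is $n=16p$.

The last result concerns arbitrary estimators. Fix $\theta_b>0$ and set $\sigma_b^2=c_b\theta_b$. Then $\rho=\sum_b\{\theta_b/(1+\theta_b)\}^2$ does not depend on $c$, and a small $c$ means weak dependence.

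**Theorem 4.** *In this setting, let $q=2$ and $p_1=p_2$, let $A$ be Haar distributed, and put $J=P_1-P_2$.*

*(i) Let $\rho<1$ and $\delta>0$. For all sufficiently small fixed $c$, every estimator $\widehat X$ with $\|\widehat X\|_F=1$ satisfies $P(|\langle\widehat X,J\rangle|>\delta\|J\|_F)\to0$.*

*(ii) If $\rho>1$, then $\eta$ stays bounded away from zero as $c\to0$.*

## 4. Final remarks

In the model studied here, a segmentation becomes visible with a number of observations proportional to the dimension, without sparsity or an eigenvalue gap. The eigenanalysis that finds it acts on $p\times p$ matrices, so the grouping of eigenvectors in TS-PCA is no longer a separate step. The number of subseries is recovered exactly. The subspaces are recovered partially, with accuracy (3.1).

We have not proved that arbitrary estimators fail for every $\rho<1$ at fixed $c$, or for more than two blocks. The critical case $\rho=1$ and bands with $c_b\ge1$ are not covered. Orthogonality of $A$ is a real assumption in this regime, because whitening by the sample covariance matrix is not consistent. The independence of the levels across bands is also used essentially, so the results do not cover autoregressive models.

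## Appendix: Proofs

### A.1. Proof of Proposition 1

Taking imaginary parts in (2.1) gives
$$c_b\int\frac{u^2|v_b|^2}{|1+uv_b|^2}\,H_b(du)\le1.\tag{A.1}$$
By Fatou's lemma this also holds at every real $s>0$. Suppose $1+u_0v_b(s)=0$ with $u_0=\phi_b(x_0)$ and $|x_0|\le2$. Then $\int(u-u_0)^{-2}H_b(du)<\infty$. This is impossible, because $\phi_b$ is Lipschitz and $(x-x_0)^{-2}$ is not integrable for the semicircle law. Hence $k_b$ is continuous and positive on $(0,\infty)\times\operatorname{supp}H_b$, and so $K_b$ is continuous and positive.

Call the pairs $a=(b,1)$ and $a=(b,2)$ the *letters* of band $b$, and write $a\in b$ for them. Let $\mathsf x_a$ be standard free semicircular elements on the full Fock space, with vacuum trace $\tau$. Let $\psi_b$ be the continuous nondecreasing map from the semicircle law to the Marchenko–Pastur law of ratio $c_b$, extended by constants outside $[-2,2]$. Then
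$$\mathsf s_b=\phi_b(\mathsf x_{b1})^{1/2}\,\psi_b(\mathsf x_{b2})\,\phi_b(\mathsf x_{b1})^{1/2}$$
has law $\nu_b$, whose support is a compact subset of $(0,\infty)$.

Let $\mathsf E$ be the conditional expectation onto the algebra generated by $\mathsf x_{11},\dots,\mathsf x_{m1}$. The subordination formula (Biane, 1998; see Ledoit and Péché, 2011, for this form) states that
$$\mathsf E(\mathsf s_b-z)^{-1}=-z^{-1}\{1+v_b(z)\phi_b(\mathsf x_{b1})\}^{-1}.\tag{A.2}$$
Stieltjes inversion gives $\mathsf Ef(\mathsf s_b)=\int f(s)\,k_b(s,\phi_b(\mathsf x_{b1}))\,\nu_b(ds)$ for continuous $f$. Therefore
$$\tau\{\mathsf Ef(\mathsf s_b)\,\mathsf Ef'(\mathsf s_b)\}=\iint f(s)f'(s')K_b(s,s')\,\nu_b(ds)\,\nu_b(ds').\tag{A.3}$$
Taking $f=1$ and using continuity proves the marginal identity. Since $\mathsf E\mathsf s_b=\phi_b(\mathsf x_{b1})$ is not a scalar, $K_b$ is not constant. ∎

### A.2. Reduction to Gaussian matrices

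By equivariance, take $A=I_p$ until Section A.7.

**Lemma 1.** *On a suitable probability space there are independent $p\times p$ GOE matrices $G_b'$, independent of the $G_b$, such that*
$$\|S_b-\phi_b(G_b)^{1/2}\psi_b(G_b')\phi_b(G_b)^{1/2}\|=o_p(1).$$

*Proof.* The $T_b$ are nonnegative definite and sum to $I_n$, and $\operatorname{tr}T_b=nw_b$. The Fourier coefficients $t_k$ of the indicator of $\pm B_b$ are $O(1/|k|)$. Hence
$$\operatorname{tr}(T_b-T_b^2)=\sum_k\min(|k|,n)\,t_k^2=O(\log n).$$
Let $1-\epsilon$ be the $n_b$th largest eigenvalue of $T_b$. The later eigenvalues sum to at least $\sqrt n$, so $\epsilon\sqrt n=O(\log n)$. It follows that $\|T_b^{1/2}U_b-U_b\|\to0$, and that $\|T_{b'}^{1/2}U_b\|\to0$ for $b'\ne b$.

Realise $Y=\sum_bF_b^{1/2}Z_bT_b^{1/2}$ with independent standard Gaussian $p\times n$ matrices $Z_b$. Since $\|Z_b\|=O_p(\sqrt n)$, we get $\|S_b-F_b^{1/2}W_bF_b^{1/2}\|=o_p(1)$, where the $W_b=n_b^{-1}Z_bU_bU_b^TZ_b^T$ are independent Wishart matrices.

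Wishart and GOE matrices have Haar eigenvectors that are independent of their eigenvalues. Their empirical distributions and extreme eigenvalues converge (Bai and Silverstein, 2010), and the limiting supports are intervals. So their ordered eigenvalues are uniformly within $o_p(1)$ of the limiting quantiles. Give $G_b'$ the ordered eigenvectors of $W_b$ and independent GOE eigenvalues. Then $\|W_b-\psi_b(G_b')\|=o_p(1)$. ∎

### A.3. The limiting algebra

Let $\mathcal U$ be the universal unital C\*-algebra generated by elements $\ell_a,r_a$ and mutually orthogonal projections $\Pi_0,\Pi_1$, subject to
$$\begin{gathered}\ell_a^*\ell_{a'}=r_a^*r_{a'}=\delta_{aa'},\qquad \ell_a^*\Pi=r_a^*\Pi=0,\\ [\ell_a,r_{a'}]=0,\qquad[\ell_a^*,r_{a'}]=\delta_{aa'}\Pi^a.\end{gathered}\tag{A.4}$$
Here $\Pi=\Pi_0+\Pi_1$, $\Pi^{(b,1)}=\Pi$ and $\Pi^{(b,2)}=\Pi_0$. The relations are symmetric in $\ell$ and $r$. Put $L_a=\ell_a+\ell_a^*$ and $R_a=r_a+r_a^*$. Every $L_a$ commutes with every $R_{a'}$. Write $X_{(b,1)}=G_b$ and $X_{(b,2)}=G_b'$.

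**Lemma 2.** *Let $T$ be a polynomial in $L_a,R_a,\Pi_0,\Pi_1$. Let $\widehat T$ be obtained by substituting $X_a^L$, $X_a^R$ and the projections of Section 2.1. Then $\|\widehat T\|\le\|T\|_{\mathcal U}+o_p(1)$.*

*Proof.* Write $(X_a)_{ij}=(\varsigma^a_{ij}/2)^{1/2}(g^a_{ij}+g^a_{ji})$ with independent standard normal variables $g^a_{ij}$. The matrix $\varsigma^a$ is symmetric and doubly stochastic. Its entries are at most $1/p_*$, where $p_*=\min_jp_j$.

On polynomials in the $g^a_{ij}$, with the Gaussian inner product, multiplication by $g^a_{ij}$ equals $\partial^a_{ij}+\partial^{a*}_{ij}$. Set $D^a_{ij}=(\varsigma^a_{ij}/2)^{1/2}(\partial^a_{ij}+\partial^a_{ji})$, so that
$$[D^a_{ij},D^{a'*}_{kl}]=\delta_{aa'}\varsigma^a_{ij}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$
Identify matrices with $\mathbb C^p\otimes\mathbb C^p$, and let $E_{ij}$ be the matrix units. On matrix-valued polynomials define
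$$\ell_a=\sum_{ij}E_{ij}\otimes I\otimes D^{a*}_{ij},\qquad r_a=\sum_{ij}I\otimes E_{ij}\otimes D^{a*}_{ij}.$$
Then $\ell_a+\ell_a^*$ and $r_a+r_a^*$ are multiplication by $X_a^L$ and $X_a^R$, and $[\ell_a,r_{a'}]=0$. We check the other relations on polynomials of degree at most $d$.

First,
$$\ell_a^*\ell_{a'}=\delta_{aa'}\{I+\operatorname{diag}(\varsigma^a_{ii})\}\otimes I+\sum_{ijk}E_{jk}\otimes I\otimes D^{a'*}_{ik}D^a_{ij}.$$
The last term is half the sum of four operators of the form $\sum(\varsigma^a_{ij}\varsigma^{a'}_{ik})^{1/2}E_{jk}\otimes I\otimes\partial^{a'*}_{ik}\partial^a_{ij}$, with the index pairs of the derivatives possibly reversed. View Hermite polynomials of degree $d$ as symmetric $d$-tensors. On them, such an operator is a sum of $d$ copies of the map
$$e_k\otimes g^a_{ij}\longmapsto(\varsigma^a_{ij}\varsigma^{a'}_{ik})^{1/2}\,e_j\otimes g^{a'}_{ik}.$$
This map is a weighted partial permutation of norm at most $1/p_*$. So the error in the first relation is at most $(2d+1)/p_*$.

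Second,
$$[\ell_a^*,r_{a'}]=\delta_{aa'}\sum_{ij}\varsigma^a_{ij}(E_{ji}\otimes E_{ji}+E_{ji}\otimes E_{ij}).$$
The first part applies $\varsigma^a$ to the diagonal of a matrix and equals $\Pi^a$. The second is a weighted transposition of norm at most $1/p_*$.

Third, the compression of $\ell_a\ell_a^*$ to diagonal matrices is $\sum_iE_{ii}\otimes E_{ii}\otimes\sum_jD^{a*}_{ij}D^a_{ij}$. Its norm is at most $2d/p_*$, so $\|\ell_a^*\Pi\|^2\le2d/p_*$ in degree at most $d$. The estimates for $r_a$ are the same.

Choose integers $d_p$ with $d_p/\log p\to\infty$ and $d_p/p_*\to0$. Let $\mathsf P_d$ be the projection onto degree at most $d$. For a \*-polynomial $T$ in the generators, put
$$|T|=\sup_{C\in\mathbb N}\ \limsup_{p\to\infty}\|T\mathsf P_{Cd_p}\|.$$
Each $T$ changes degree by a bounded amount. Hence $|\cdot|$ is finite, submultiplicative and invariant under adjoints. Also $\|T\mathsf P_d\|^2\le\|T^*T\mathsf P_d\|$, so $|\cdot|$ is a C\*-seminorm. It vanishes on the relations (A.4), and therefore $|T|\le\|T\|_{\mathcal U}$.

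Finally, apply $T$ and $T^*$ alternately, $d_p$ times in all, to each of the $p^2$ constant matrices $E_{ij}$. Summing the squared norms gives
$$E\operatorname{Tr}(\widehat T^*\widehat T)^{d_p}\le p^2\{|T|+o(1)\}^{2d_p}.$$
Markov's inequality and $d_p/\log p\to\infty$ finish the proof. ∎

By polynomial approximation, Lemma 2 extends to expressions involving continuous functions. Let $\mathsf s_b^L,\mathsf s_b^R\in\mathcal U$ be obtained from $\mathsf s_b$ by substituting $L_a$ or $R_a$ for $\mathsf x_a$. By Lemma 1, we may take $S_b^L$ and $S_b^R$ as their random counterparts.

Isometries with orthogonal ranges generate a quotient of the Cuntz–Toeplitz algebra on the full Fock space, and $\tau$ is faithful on the C\*-algebra of the $\mathsf x_a$. Consequently the spectra of $\mathsf s_b^L$ and $\mathsf s_b^R$ lie in $\operatorname{supp}\nu_b$.

**Lemma 3.** *For real polynomials $f,f'$ in the $\mathsf x_a$, and for their norm limits,*
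$$\Pi f(L)f'(R)\Pi=\tau(f^*f')\,\Pi_0+\tau\{(\mathsf Ef)^*\,\mathsf Ef'\}\,\Pi_1 .$$
*In particular, for continuous $\Phi$,*
$$\Pi\,\Phi(\mathsf s_b^L,\mathsf s_b^R)\,\Pi_1=\Big(\int\Phi\,d\mu_b\Big)\Pi_1.\tag{A.5}$$

*Proof.* For a word $u=a_1\cdots a_k$, write $\ell_u=\ell_{a_1}\cdots\ell_{a_k}$, and let $\bar u$ be the reversed word. Let $W_u$ be the Wick polynomial that maps the vacuum to the Fock basis vector indexed by $u$. The $W_u$ form an orthonormal basis for $\tau$, and $W_u^*=W_{\bar u}$. The expectation $\mathsf E$ fixes $W_u$ if all letters of $u$ have the form $(b,1)$, and annihilates it otherwise.

By (A.4), $W_u(L)\Pi=\ell_u\Pi$ and $W_u(R)\Pi=r_u\Pi$. Commuting $r_a^*$ through $\ell_u$ and using $\Pi\ell_{a'}=0$ gives
$$r_a^*\ell_{a_1\cdots a_k}\Pi=\delta_{aa_k}\,\ell_{a_1\cdots a_{k-1}}\Pi^a.\tag{A.6}$$
Hence $\Pi W_{u'}(R)W_u(L)\Pi=\Pi r_{\bar u'}^*\ell_u\Pi=\delta_{uu'}\Pi\,\Pi^{a_1}\cdots\Pi^{a_k}$. This proves the first assertion. Equation (A.5) follows from (A.3) and uniform approximation. ∎

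### A.4. Proof of Theorem 1

In $\mathcal U$, put $\mathcal K_b=K_b^\beta(\mathsf s_b^L,\mathsf s_b^R)\ge1-\beta$, and let $\mathcal H$ be the element corresponding to (2.4). Abbreviate $\chi_b=\beta^2h_b$. By (2.3),
$$\sum_b\frac{\chi_b}{1+\chi_b}<1.\tag{A.7}$$
We work in an arbitrary Hilbert space representation of $\mathcal U$.

*Step 1: a decomposition for each band.* Let $N_b$ be the projection onto the closed span of the ranges of $\ell_ur_{u'}\Pi$, where $u$ and $u'$ are possibly empty words in the letters of band $b$. By (A.4), (A.6) and its mirror image, this space is invariant under $\ell_a,r_a$ and their adjoints for $a\in b$. For $a\notin b$, it is annihilated by $\ell_a^*$ and $r_a^*$. Define the projections
$$Q_b=N_b-\Pi,\qquad \Lambda_b=(1-N_b)\sum_{a\in b}\ell_a\ell_a^*,\qquad e_b=1-N_b-\Lambda_b .$$
Define $\Lambda_b'$ and $e_b'$ in the same way with $r$ in place of $\ell$.

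The range of $Q_b$ is spanned by vectors in the ranges of $\ell_a$ or $r_a$ with $a\in b$. It follows that $\Pi,Q_1,\dots,Q_m,\Lambda_1,\dots,\Lambda_m$ are mutually orthogonal. The same holds with the $\Lambda_b'$ in place of the $\Lambda_b$.

On the range of $1-N_b$ we have $\Pi=0$. There the left operators of band $b$ commute with the right operators of band $b$ and with their adjoints. For a word $u$ in band $b$ we have $W_u(L)e_b=\ell_ue_b$, so $e_bf(\mathsf s_b^L)e_b=(\int f\,d\nu_b)e_b$. The mirror identity holds for $e_b'$. Proposition 1 now yields
$$e_b\mathcal K_be_b=e_b,\qquad e_b'\mathcal K_be_b'=e_b',\qquad e_be_b'\,\mathcal K_b^2\,e_be_b'=(1+\chi_b)e_be_b'.\tag{A.8}$$
Moreover $e_b\mathcal K_b\Pi=0$, and (A.5) gives $\Pi\mathcal K_b\Pi_1=(1+\beta h_b)\Pi_1$.

*Step 2: positivity.* Put $C_b=e_b+(1+\beta h_b)^{-1/2}\Pi_1$. Then $C_b\mathcal K_bC_b=e_b+\Pi_1\le1$, so $\|\mathcal K_b^{1/2}C_b\|\le1$. Equivalently,
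$$\Delta_b:=\mathcal K_b^{-1}-e_b-\frac{\Pi_1}{1+\beta h_b}\ge0 .$$
Sum over $b$, using $1=e_b+\Lambda_b+Q_b+\Pi$ and (2.3). This gives
$$\mathcal H+\Pi_1=\Big\{1-\sum_b(\Lambda_b+Q_b)\Big\}+\sum_b\Delta_b.\tag{A.9}$$
The term in braces is a projection that dominates $\Pi$. Hence $\mathcal H+\Pi_1\ge0$. The mirror image of (A.9) also holds.

*Step 3: strict positivity.* Suppose $(\mathcal H+\Pi_1)\xi=0$. Every term of (A.9) and of its mirror image then annihilates $\xi$. So $\Pi\xi=0$, $\xi=\sum_b(\Lambda_b+Q_b)\xi$, and
$$\mathcal K_b^{-1}\xi=e_b\xi=e_b'\xi .$$
This last vector lies in the range of $e_be_b'$. By (A.8), $\|\xi\|^2=(1+\chi_b)\|e_b\xi\|^2$. Therefore
$$\|\xi\|^2=\sum_b\big(\|\xi\|^2-\|e_b\xi\|^2\big)=\sum_b\frac{\chi_b}{1+\chi_b}\|\xi\|^2,$$
and (A.7) forces $\xi=0$.

If zero were in the spectrum of $\mathcal H+\Pi_1$, some state of $\mathcal U$ would vanish on this element. The GNS representation of that state would contain a nonzero null vector, which we have just excluded. So $\mathcal H+\Pi_1\ge\kappa_0$ in $\mathcal U$ for some $\kappa_0>0$ that depends only on the $\phi_b$ and $c_b$.

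*Step 4: the kernel of $\mathcal H$.* Put $\zeta_b=\{\mathcal K_b/(1+\beta h_b)-1\}\Pi_1$. By (A.5), its range lies in that of $Q_b$, and
$$\zeta_b^*\zeta_b=g_b\Pi_1,\qquad g_b=\frac{\beta^2\gamma_b}{(1+\beta h_b)^2}.$$
We solve the system
$$Z_b=\zeta_b+(\mathcal K_b-1)\sum_{b'\ne b}Z_{b'}\tag{A.10}$$
by iteration from zero, with the range of $Z_b$ contained in that of $Q_b+\Lambda_b\Lambda_b'$.

These ranges are mutually orthogonal, and for $b'\ne b$ the $b'$th one lies in the range of $e_be_b'$. By (A.8), $\mathcal K_b-1$ maps the range of $e_be_b'$ into that of $\Lambda_b\Lambda_b'$ and multiplies squared norms by $\chi_b$. So the iteration preserves the range conditions. The squared norms of its increments evolve by the matrix $(\chi_b1_{b\ne b'})$. By (A.7), this matrix maps the positive vector $(\chi_b/(1+\chi_b))_b$ to a strictly smaller one. Its spectral radius is thus below one, and the iteration converges in norm.

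Let $Z=\Pi_1+\sum_bZ_b$. Then $\Pi Z=\Pi_1$ and $e_bZ=\sum_{b'\ne b}Z_{b'}$. Equation (A.10) can be rewritten as
$$Z=\mathcal K_b\Big(e_b+\frac{\Pi_1}{1+\beta h_b}\Big)Z ,$$
which says $\Delta_bZ=0$. By (A.9), $(\mathcal H+\Pi_1)Z=\Pi_1$, and hence $\mathcal HZ=0$.

Orthogonality in (A.10) gives $Z_b^*Z_b=g_b\Pi_1+\chi_b\sum_{b'\ne b}Z_{b'}^*Z_{b'}$. Solving these equations,
$$\sum_bZ_b^*Z_b=\frac{\sum_bg_b/(1+\chi_b)}{1-\sum_b\chi_b/(1+\chi_b)}\,\Pi_1 .$$
So $Z^*Z=\eta^{-1}\Pi_1$, and $\mathcal E=\eta ZZ^*$ is a projection with
$$\Pi_1\mathcal E\Pi_1=\eta\Pi_1,\qquad\mathcal E\Pi_1\mathcal E=\eta\mathcal E.\tag{A.11}$$
For any $\xi$, the vector $\xi'=\xi-Z\xi$ satisfies $\Pi_1\xi'=0$. Consequently
$$\langle\xi,\mathcal H\xi\rangle=\langle\xi',(\mathcal H+\Pi_1)\xi'\rangle\ge\kappa_0\|\xi'\|^2\ge\kappa_0\|(1-\mathcal E)\xi\|^2 .$$
The spectrum of $\mathcal H$ therefore lies in $\{0\}\cup[\kappa_0,\infty)$, and $\mathcal E$ is its spectral projection at zero.

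*Step 5: return to the data.* By Lemmas 1 and 2, all eigenvalues of $\widehat{\mathcal H}$ are within $o_p(1)$ of $\{0\}\cup[\kappa_0,\infty)$. Choose a continuous $f$ equal to one near zero and to zero near $[\kappa_0,\infty)$. Then $\mathcal E=f(\mathcal H)$. With probability tending to one, the projection $\widehat{\mathcal E}$ onto $\widehat{\mathcal J}$ equals $f(\widehat{\mathcal H})$. Applying Lemma 2 to (A.11) gives
$$\|\Pi_1\widehat{\mathcal E}\Pi_1-\eta\Pi_1\|=o_p(1),\qquad\|\widehat{\mathcal E}\Pi_1\widehat{\mathcal E}-\eta\widehat{\mathcal E}\|=o_p(1).$$
When both norms are below $\eta$, the two projections have the same rank. This proves (i). The squared cosines are the eigenvalues of $\Pi_1\widehat{\mathcal E}\Pi_1$ on $\mathcal J$, which proves (ii). ∎

### A.5. Proof of Theorem 2

By freeness, the $L^2$ space generated by $\mathsf s_1,\dots,\mathsf s_m$ is the orthogonal sum of the constants and the spaces
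$$L_0^2(\nu_{b_1})\otimes\cdots\otimes L_0^2(\nu_{b_k}),\qquad b_i\ne b_{i+1},$$
where the subscript zero denotes centred functions. On alternating products of centred elements, $\mathsf E$ acts factor by factor. By (A.3), the bilinear form $\tau\{(\mathsf Ef)^*\mathsf Ef'\}$ is therefore block diagonal. Its blocks are tensor products of the integral operators with kernels $K_b-1$.

The squared Hilbert–Schmidt norm of this form is $\Sigma=\sum h_{b_1}\cdots h_{b_k}$, summed over all alternating sequences including the empty one. Truncate the sum at any length, and let $\Sigma_b$ be the part from sequences that begin with $b$. Then $\Sigma_b\le h_b(\Sigma-\Sigma_b)$, so $\Sigma\le1+\rho\Sigma$. Hence $\Sigma\le(1-\rho)^{-1}$.

Let $T=\sum_if_i(L)f_i'(R)$, where $f_i,f_i'$ are real polynomials in the $\mathsf s_b$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\|\Pi_1T\Pi_1\|\le(1-\rho)^{-1/2}\Big\|\sum_if_i\otimes f_i'\Big\|_{L^2(\tau\otimes\tau)} .$$
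Normalised traces converge to $\tau$, by Lemma 2 and the $\Pi_0$ part of Lemma 3. So the last norm is the limit in probability of $\|\widehat T\|_F/p$. We conclude that
$$\|\Pi_1\widehat T\Pi_1\|\le(1-\rho)^{-1/2}\|\widehat T\|_F/p+o_p(1).\tag{A.12}$$

A monomial containing $\Pi_0$ has rank at most one, and by Lemma 3 its compression by $\Pi_1$ vanishes in $\mathcal U$. Such terms affect neither side in the limit. By polynomial approximation, (A.12) therefore holds for every admissible operator. Apply it to $f(\widehat T)$ for a continuous $f$ with $1_I\le f\le1_{I'}$, and use $\|f(\widehat T)\|_F^2\le d$. ∎

### A.6. Proof of Theorem 3

We drop the subscript $b$, so that $c$ stands for $c_b$ in this proof. For small $z$, put $1+M=\int(1-zs)^{-1}\nu(ds)$. Formula (A.2) reads
$$\mathsf E(1-z\mathsf s)^{-1}=\{1-\zeta\phi(\mathsf x_1)\}^{-1},\qquad\zeta=z(1+cM).$$
In particular, $1+M=\int(1-\zeta u)^{-1}H(du)$. For the given density this integral satisfies $\zeta(1+M)=M(1-\sigma^2M)$.

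Use $\xi=M/(1-\sigma^2M)$ as a local coordinate at $z=0$, and expand
$$(1+M)^{-1}(1-zs)^{-1}=\sum_{k\ge0}V_k(s)\,\xi^k .$$
Each $V_k$ is a polynomial of degree $k$. Partial fractions, followed by substitution for $z$ and $z'$, give
$$\sum_{j,k}\xi^j\xi'^k\int V_jV_k\,d\nu=\frac{z(1+M)-z'(1+M')}{(z-z')(1+M)(1+M')}=1+\frac{(\sigma^2+c)\,\xi\xi'}{1-(\sigma^2+c)(1+\sigma^2)\,\xi\xi'} .$$
By (A.3), the generating function of $\int V_j(s)V_k(s')\,d\mu$ is the middle expression with $\zeta,\zeta'$ in place of $z,z'$. It therefore equals the right-hand side with $c$ replaced by zero.

Thus the $V_k$ are orthogonal for $\nu$, and they diagonalise the kernel $K$ with eigenvalues $\lambda^k$, where $\lambda=\sigma^2/(\sigma^2+c)$. Hence $1+h=\sum_k\lambda^{2k}$, that is, $h/(1+h)=\lambda^2$. ∎

### A.7. Proof of Theorem 4

Put $\lambda_b=\theta_b/(1+\theta_b)$. As $c\to0$, the standardised density of $H_b$ tends to the semicircle density, and its support converges. So $\phi_b(x)=1+\sigma_bx+o(\sigma_b)$ uniformly on $[-2,2]$.

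*Step 1: a Gaussian experiment.* Let $\widetilde P$ be the law under which one observes $\theta_b^{1/2}AG_bA^T+G_b'$ for $b=1,\dots,m$. Given $J$, these are independent Gaussian symmetric matrices. After rescaling, their covariance operators are $1+\lambda_bJ^LJ^R$. Let $\mathcal L_J$ be the likelihood ratio with respect to the law $Q$ in which all $\lambda_b$ are replaced by zero.

Let $J'$ be an independent copy of $J$, and put $u_k=\operatorname{tr}(JJ')^k$. On symmetric matrices, the $k$th power of $J^LJ^RJ'^LJ'^R$ has trace $(u_k^2+u_{2k})/2$. Gaussian integration and $\sum_b\lambda_b^{2k}\le\rho^k$ give
$$E_Q(\mathcal L_J\mathcal L_{J'})=\prod_b\det\big(1-\lambda_b^2J^LJ^RJ'^LJ'^R\big)^{-1/2}\le\exp\Big\{O(p)+\sum_{k\ge1}\frac{\rho^ku_k^2}{4k}\Big\}.$$

The eigenvalues of $JJ'$ are $e^{\pm i\vartheta_j}$ for $j\le N=p/2$. By the matrix beta distribution (Muirhead, 1982, Theorem 3.3.4), their density with respect to the uniform law on $[0,\pi]^N$ is proportional to
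$$\prod_{i<j}|2\cos\vartheta_i-2\cos\vartheta_j|=\prod_{i<j}|1-e^{i(\vartheta_i+\vartheta_j)}|\,|1-e^{i(\vartheta_i-\vartheta_j)}| .$$
The logarithm of this product has mean zero under the uniform law. By Jensen's inequality, the normalising constant is at least one.

For $|z|=1$ and $0<r<1$, we have $|1-z|\le r^{-1/2}|1-rz|$. Expand $\log|1-rz|$ in a series, and bound the terms with $i=j$ using $|1-rz|\ge1-r$. The density is then at most
$$r^{-N^2/2}(1-r)^{-N}\exp\Big\{-\sum_{k\ge1}\frac{r^ku_k^2}{4k}\Big\}.$$
Choosing $r\in(\rho,1)$ close enough to one, we obtain $\epsilon=\epsilon(\rho,\delta)>0$ such that, for large $p$,
$$E_{J,J'}\big[E_Q(\mathcal L_J\mathcal L_{J'})\,1\{u_1>\delta^2p/2\}\big]\le e^{-\epsilon p^2}.\tag{A.13}$$

For any possibly randomised estimator, let $\mathcal B=\{\langle\widehat X,J\rangle>\delta\sqrt p\}$. Given the data and the randomisation, let $\mathfrak m$ be the measure with density $1_{\mathcal B}\mathcal L_J$ with respect to the prior of $J$, and let $|\mathfrak m|$ be its mass. Then
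$$\iint u_1\,d\mathfrak m\,d\mathfrak m=\Big\|\int J\,d\mathfrak m\Big\|_F^2\ge\delta^2p\,|\mathfrak m|^2 .$$
Since $u_1\le p$, this implies $|\mathfrak m|^2\le2\delta^{-2}(\mathfrak m\otimes\mathfrak m)\{u_1>\delta^2p/2\}$. By (A.13),
$$\widetilde P(\mathcal B)^2\le E_Q|\mathfrak m|^2\le2\delta^{-2}e^{-\epsilon p^2}.\tag{A.14}$$

*Step 2: from the time series to Wishart matrices.* Let $T_b'$ be the real projection onto the Fourier vectors with frequencies in $\pm B_b$, and let $n_b'$ be its rank. By Fejér's theorem, $\operatorname{tr}(T_bT_b')=nw_b+o(n)$. Hence $\|T_b-T_b'\|_F^2=o(n)$.

Let $P'$ be the model with $T_b'$ in place of $T_b$. Given $A$ and the $G_b$, let $\Gamma$ and $\Gamma'$ be the covariance matrices of the data under $P$ and $P'$. For small $c$, the matrix $D=\Gamma'^{-1/2}\Gamma\Gamma'^{-1/2}-I$ satisfies $\|D\|\le1/2$ and $\|D\|_F^2=o(p^2)$ uniformly. The second moment of the likelihood ratio is $\det(I-D^2)^{-1/2}$. So every event $\mathcal C$ satisfies
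$$P(\mathcal C)^2\le e^{o(p^2)}P'(\mathcal C).\tag{A.15}$$
Under $P'$, the matrices $S_b'=YT_b'Y^T/n_b'$ are conditionally independent Wishart matrices, and they are sufficient.

*Step 3: from Wishart to Gaussian matrices.* Let $\mathcal G$ be the event that $\|G_b\|\le2+\sqrt c$ and $\|S_b'-I\|\le C\sqrt c$ for all $b$. Under $P$, the matrix $Y$ differs from a standard Gaussian matrix by $O(\sqrt{cn})$ in norm with probability tending to one. So $P(\mathcal G)\to1$ for a constant $C$ that does not depend on $c$.

Write $F=AF_bA^T$. Up to a constant, the Wishart log density is
$$\tfrac12(n_b'-p-1)\log\det S-\tfrac12n_b'\operatorname{tr}(F^{-1}S).$$
On $\mathcal G$, a second-order expansion shows that, up to a constant, this equals
$$-\frac p{4c_b}\operatorname{tr}\big(S-I-\sigma_bAG_bA^T\big)^2$$
with error at most $\{\alpha(c)+o(1)\}p^2$, where $\alpha(c)\to0$ as $c\to0$.

The displayed quadratic is the log density of $I+c_b^{1/2}(\theta_b^{1/2}AG_bA^T+G_b')$, up to a constant. For $C$ large, both laws give probability at least $1/2$ to $\{\|S-I\|\le C\sqrt c\}$. Hence the normalising constants agree up to an error of the same order.

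By sufficiency, an estimator under $P'$ is equivalent to a randomised function of the $S_b'$. Extend that function arbitrarily to all symmetric matrices. We obtain
$$P'(\mathcal B\cap\mathcal G)\le e^{\{2m\alpha(c)+o(1)\}p^2}\,\widetilde P(\mathcal B).$$
Choose $c$ so small that $2m\alpha(c)<\epsilon/2$. Then (A.14) and (A.15) give $P(\mathcal B)\to0$. The same argument applies to $-\widehat X$, which proves (i).

*Step 4: proof of (ii).* We claim that $|1+uv_b(s)|/\sqrt c$ is bounded away from zero as $c\to0$, uniformly over $u\in\operatorname{supp}H_b$ and $s\in\operatorname{supp}\nu_b$. Otherwise $\{-1/v_b(s)-1\}/\sigma_b$ would have a limit point $x_0\in[-2,2]$. Then (A.1) and Fatou's lemma would make $(x-x_0)^{-2}$ integrable for the semicircle law, a contradiction.

Hence $K_b\le C'$ on $(\operatorname{supp}\nu_b)^2$ for all small $c$. This gives $\gamma_b\le C'^2$ and $1+h_b\le C'$. Equation (2.3) implies $\beta\le1/\rho$, and
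$$1-\sum_b\frac{\beta^2h_b}{1+\beta^2h_b}=\sum_b\frac{\beta h_b}{1+\beta h_b}\cdot\frac{1-\beta}{1+\beta^2h_b}\ge\frac{1-1/\rho}{C'} .$$
By (3.1), $\eta^{-1}\le1+mC'^3\rho/(\rho-1)$. ∎
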